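\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}

\title{\bf Signal Injection and a Passive Linear Circuit Suffice for Practical Sensorless Stabilization of Unsaturated Reluctance Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sensorless control of electromechanical systems with linear magnetics and no permanent magnets, of which the levitated ball is the standard example. We show that, once high-frequency signals are injected, the demodulator, the observer and the feedback law can all be replaced by a passive linear time-invariant circuit. Suppose that an equilibrium or a periodic motion is locally exponentially stabilized by some smooth, finite-dimensional, time-periodic sensorless controller. Then a bank of lossy LC tanks, with ideal transformers and periodic sources, locally exponentially stabilizes an arbitrarily close motion, for all coil resistances in a given compact range. This holds for any number of coils and degrees of freedom. Passive circuits started at rest also reproduce a family of nonlinear energy-shaping and damping laws on compact subsets of their domains of attraction. For the levitated ball this gives collision-free regulation, up to an arbitrarily small ripple, from every compact set of states from which a collision can be avoided at all. These are existence results for the ideal model. They need high carrier frequencies and correspondingly large voltages, and they give no bound on the size of the circuit.
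\end{abstract}

\section{Introduction}

In a reluctance system, such as a magnetic bearing or the levitated ball, the inductances of the coils depend on the position of the moving part. Sensorless control exploits this dependence to dispense with position sensors. The usual model-based solutions have a common architecture: an estimator recovers the mechanical state from voltages and currents, and a feedback law is evaluated at the estimate. The estimator may be a linear observer \cite{VB}, or a nonlinear one that converges under an excitation condition \cite{BPOV,ZMBO}. Alternatively, a high-frequency signal is injected and the current ripple is demodulated, which provides a virtual output that can be used for feedback \cite{CJMMR}. Our starting point is \cite{YOSZ}, where the virtual output drives an adaptive observer for the levitated ball with unknown resistance; see \cite{YOSMZ} for multi-coil systems. Both observers are analyzed assuming bounded trajectories, and the sensorless loop of \cite{YOSZ} is assessed by simulation.

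We ask how much of this architecture is needed once a signal is injected. The magnetic force is quadratic in the flux, so the plant is itself a demodulator. Tuned-circuit levitators use this fact to obtain a restoring force from a resonant circuit \cite{Hag}. They are dynamically unstable, and the remedies in \cite{KR,JH} add electronics or mechanical damping. In optics the same mechanism is called an optical spring. There, a second detuned carrier has been used to stabilize a mirror \cite{Cor}, and a frequency comb to shape its potential \cite{Sla}. These two works are the closest ones known to us, and we borrow from them the use of several carriers and of a comb. They treat one degree of freedom, and either the linearization at an equilibrium or the static force. To our knowledge, the set of motions that such circuits can stabilize has not been determined.

For systems with linear magnetics and no permanent magnets we establish the following.
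\begin{itemize}
\item The periodic motions that passive linear time-invariant (LTI) circuits with periodic sources can stabilize are \emph{dense} among those that smooth, finite-dimensional, periodic sensorless controllers can stabilize. Stability here is local and exponential. The statement remains true if the competing controller has an exact sensor of the inductance matrix (Proposition \ref{p2}). The reason is that a bank of tanks can approximate any periodic linear feedback with a continuous kernel of finite memory, passive or not.
\item Passive circuits with sinusoidal sources, started at rest, reproduce an explicit family of nonlinear position and velocity feedbacks on compact subsets of their domains of attraction (Proposition \ref{p3}).
\item For the levitated ball, such a circuit achieves practical regulation from any compact subset of the largest domain allowed by the physics (Proposition \ref{p4}).
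\end{itemize}
These are closed-loop results. They involve no boundedness or excitation assumption, and the resistance is not estimated. The other model parameters are assumed known. In contrast with \cite{YOSZ}, the injected flux carries the load, so it is not small, and the voltage grows in proportion to the carrier frequency.

Section \ref{s2} gives the model and the problem, and Section \ref{s3} the circuit and its average. Periodic motions are treated in Section \ref{s4}, nonlinear laws in Section \ref{s5} and the ball in Section \ref{s6}. Section \ref{s7} lists limitations and open questions. One technical proof is deferred to the Appendix.

\medskip
\noindent\textbf{Notation.} $j$ is the imaginary unit and $(\cdot)^*$ the conjugate transpose. $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\sym X:=(X+X^\top)/2$. The $L^1$ norm on the time interval under consideration is $\|\cdot\|_1$. The letter $C$ denotes constants that may change from line to line and never depend on the length of that interval. Exponential stability is meant locally, and equilibria count as periodic solutions.

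\section{Model and Problem Formulation}\label{s2}

Consider $n$ coils with flux linkages $\lambda$, currents $i$ and voltages $u$, acting on a mechanism with state $x=\col(q,v)\in\R^{n_x}$:
\begin{equation}\label{plant}
\begin{aligned}
\dot\lambda&=-Ri+u,\qquad i=\Gamma(q)\lambda,\\
\dot x&=F(x,\lambda\lambda^\top),\qquad F(x,P):=\col\big(v,\ f(q,v)+G(q)[P]\big).
\end{aligned}
\end{equation}
The position $q$ ranges over an open set, $\Gamma(q)=\Gamma(q)^\top\succ0$ is the inverse inductance matrix, $G(q)$ is a linear map defined on $\mathbb S^n$, and all functions are smooth. This covers Euler--Lagrange systems, with or without friction, subject to the magnetic force $-\frac12\nabla_q(\lambda^\top\Gamma(q)\lambda)$. The resistance $R$ is an unknown element of a given compact set $\mathcal R$ of symmetric positive definite matrices. The levitated ball of \cite{YOSZ} is the case
\begin{equation}\label{ball}
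n=1,\qquad \Gamma(q)=\frac{c-q}{k},\qquad \dot v=\frac{\lambda^2}{2km}-g,\qquad q<c .
\end{equation}

A \emph{sensorless controller} is a smooth finite-dimensional system
\begin{equation}\label{sensorless}
\dot\chi=\mathcal F(t,\chi,i),\qquad u=\mathcal H(t,\chi,i),
\end{equation}
periodic in $t$. Whatever its structure, it is influenced by the mechanism only through $\Gamma(q)$, and acts on it only through $\lambda\lambda^\top$. Together with the coil equation it is therefore a special case of an \emph{ideal controller}
\begin{equation}\label{ideal}
\dot\chi=\mathcal F(t,\chi,\Gamma(q)),\qquad P=\mathcal H(t,\chi,\Gamma(q))\succeq0,
\end{equation}
again smooth, finite-dimensional and periodic, for the system $\dot x=F(x,P)$. We say that a controller of period $T$ \emph{stabilizes} the motion $x_\star(t)$ if $x_\star$ is the mechanical part of an exponentially stable $T$-periodic solution of the closed loop.

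\medskip
\noindent\textbf{Passive Sensorless Control Problem.} Given a periodic motion $x_\star$ and $\delta>0$, find a passive LTI network with periodic sources which, connected to the coils, stabilizes for each $R\in\mathcal R$ a motion $x$ with $\sup_t|x(t)-x_\star(t)|\le\delta$.

\begin{remark}
Constant sources cannot hold the ball at an equilibrium $q_\star$. If the network has the positive real impedance $Z$, the characteristic equation of the linearized loop is
\[
\frac{ks^3}{R+Z(s)}+(c-q_\star)s^2-2g=0 .
\]
Since $Z(s)\ge0$ for real $s>0$, the left side changes sign on $(0,\infty)$.
\end{remark}

\section{Signal Injection Through a Passive Circuit}\label{s3}

The circuit has a series resistor $R_0\ge0$ and finitely many \emph{branches} $l=1,2,\dots$. Branch $l$ works at the carrier frequency $\omega_l:=2\pi l/\eps$. It is specified by
\begin{itemize}
\item a vector $b_l\in\R^n$;
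\item a complex matrix $A_l$ with $A_l+A_l^*\prec0$, and a complex vector $e_l$;
\item smooth envelopes $c_l(t)\in\mathbb C$ and $d_l(t)\in\mathbb C^n$, with a period $T_c$ common to all branches.
\end{itemize}
These data do not depend on $\eps$. We always take $T_c/\eps$ to be an integer, with $T_c=1$ if the envelopes are constant. The circuit equations are
\begin{equation}\label{circuit}
\begin{aligned}
\dot w_l&=(j\omega_lI+A_l)w_l+\sqrt2\,j\,e_l\big(b_l^\top i+J_l(t)\big),\\
u&=-R_0i+\sqrt2\sum_l b_l\re(j\omega_le_l^*w_l)+E(t),
\end{aligned}
\end{equation}
where the injected currents and voltages are
\[
J_l:=\sqrt2\re\big(c_le^{j\omega_lt}\big),\qquad
E:=\frac{d}{dt}\sum_l\sqrt2\re\big(d_le^{j\omega_lt}\big).
\]
A branch may be \emph{empty}, meaning that it has no state $w_l$ and only contributes its term to $E$.

With the sources switched off, \eqref{circuit} is LTI and passive, because
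\[
\frac{d}{dt}\sum_l\frac{\omega_l}{2}|w_l|^2\le-u^\top i .
\]
The same computation for one branch shows that the transfer function $Z_l$ from $b_l^\top i+J_l$ to $-\sqrt2\re(j\omega_le_l^*w_l)$ is positive real. Every rational positive real function is the impedance of a one-port made of resistors, inductors, capacitors and ideal transformers \cite{Bru}. Thus \eqref{circuit} consists of such one-ports, each in parallel with a current source, placed in series with the coils through transformers with turns ratios $b_l$. If $A_l=-\mu+j\Delta$ and $e_l=\sqrt\kappa$ are scalars, then
\[
Z_l(s)=\frac{2\omega_l\kappa\,(s+\mu)}{(s+\mu)^2+(\omega_l+\Delta)^2},
\]
which is a lossy capacitor in parallel with a lossy inductor. We call such a branch a \emph{tank}.

To analyze the loop, introduce the coordinates
\[
z_l:=e^{-j\omega_lt}w_l,\qquad
\lambda_0:=\lambda-\sum_l\sqrt2\re\big(a_le^{j\omega_lt}\big),\qquad\text{where }
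a_l:=d_l+b_le_l^*z_l .
\]
All terms of order $1/\eps$ cancel and, since $\re(je_l^*e_l)=0$, we get exactly
\begin{equation}\label{exact}
\begin{aligned}
\dot z_l&=A_lz_l+\sqrt2\,j\,e_l\,e^{-j\omega_lt}(b_l^\top i+J_l),\\
\dot\lambda_0&=-(R+R_0I)i-\sqrt2\sum_lb_l\re\big(e_l^*A_lz_le^{j\omega_lt}\big).
\end{aligned}
\end{equation}
The carriers are distinct and $F$ is affine in $P$. Averaging over the fast time therefore gives
\begin{equation}\label{avg}
\begin{aligned}
\dot x&=F\Big(x,\ \lambda_0\lambda_0^\top+\sum_l\re(a_la_l^*)\Big),\\
\dot z_l&=A_lz_l+je_l\big(b_l^\top\Gamma(q)a_l+c_l\big),\\
\dot\lambda_0&=-(R+R_0I)\Gamma(q)\lambda_0 .
\end{aligned}
\end{equation}
The resistance appears only in the last equation, along which
\begin{equation}\label{dc}
\frac{d}{dt}\big[\lambda_0^\top(R+R_0I)^{-1}\lambda_0\big]=-2\lambda_0^\top\Gamma(q)\lambda_0 .
\end{equation}
Hence $\lambda_0$ decays exponentially while $q$ stays in a compact set. This is why $R$ need not be known.

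We write $y:=(x,z,\lambda_0)$ and use the averaging theorem \cite{SVM} in the following form.

\begin{lemma}\label{l1}
Suppose that, for each $R\in\mathcal R$, $y_\star$ is an exponentially stable $T_c$-periodic solution of \eqref{avg} that attracts a compact set $\mathcal Y$ of initial states. Then, for all small $\eps$ and all $R\in\mathcal R$, the loop \eqref{plant}, \eqref{circuit} has an exponentially stable $T_c$-periodic solution within $\mathcal O(\eps)$ of $y_\star$. Every solution starting in $\mathcal Y$ converges to it exponentially, and stays for all $t\ge0$ within $\mathcal O(\eps)$ of the solution of \eqref{avg} with the same initial state.
\end{lemma}

\begin{proof}
By \eqref{exact}, the loop has the form $\dot y=\mathcal G(t,t/\eps,y)$, where $\mathcal G$ is smooth, $1$-periodic in its second argument, and has the mean $\bar{\mathcal G}(t,y)$ given by \eqref{avg}. The substitution
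\[
y=\bar y+\eps\int_0^{t/\eps}\big[\mathcal G(t,\tau,\bar y)-\bar{\mathcal G}(t,\bar y)\big]d\tau
\]
is the identity at multiples of $T_c$. It produces a system that is $\mathcal O(\eps)$-close to \eqref{avg}, together with its derivative in $\bar y$, on compact sets. The same then holds for the flows over bounded time intervals.

Some iterate of the period map of \eqref{avg} has Lipschitz constant at most $1/4$ on a small ball centered at $y_\star(0)$. Another iterate sends $\mathcal Y$ into the concentric ball of half the radius. For small $\eps$, the first of the corresponding maps of the true loop is a contraction of the ball into itself, and the second sends $\mathcal Y$ into the ball. The claims follow from the contraction principle. All estimates are locally uniform in $R$, and $\mathcal R$ is compact.
\end{proof}

\section{Circuit Design for Periodic Motions}\label{s4}

Let $(x_\star,P_\star)$ be a smooth $T$-periodic pair with
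\begin{equation}\label{ref}
\dot x_\star=F(x_\star,P_\star),\qquad P_\star(t)\succ0 .
\end{equation}
The linearization of the mechanism, with input $P$ and output $\Gamma(q)$, is
\begin{equation}\label{lin}
\dot{\tilde x}=\mathbf A(t)\tilde x+\mathbf B(t)\tilde P,\qquad \tilde\Gamma=\mathbf C(t)\tilde x .
\end{equation}
We first show that tanks can synthesize a general linear feedback from $\tilde\Gamma$ to $\tilde P$. We then select a stabilizing one, and finally compare with arbitrary controllers. In this section $R_0=0$.

\subsection{Synthesis of linear feedback}

\begin{lemma}\label{l2}
Let \eqref{ref} hold and let $T_1$ be a multiple of $T$. Let $K(t,\tau)$ be a family of linear maps $\mathbb S^n\to\mathbb S^n$, continuous on $\R^2$, which vanishes unless $0<t-\tau<T_1$ and satisfies $K(t+T_1,\tau+T_1)=K(t,\tau)$. For every $\delta>0$ there is a circuit of tanks and empty branches, with $T_c$ a multiple of $T_1$, such that $(x_\star,0,0)$ solves \eqref{avg}. In the linearization along this solution, the input of \eqref{lin} is
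\begin{equation}\label{response}
\tilde P(t)=\int_0^tK_\delta(t,\tau)\tilde\Gamma(\tau)\,d\tau+\mathcal O\big(e^{-2t}|z(0)|\big),
\end{equation}
where
\begin{equation}\label{kerr}
|K_\delta(t,\tau)-K(t,\tau)|\le\delta e^{-(t-\tau)},\qquad t\ge\tau .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.} We claim that the maps $X\mapsto\sym(bb^\top XS)$, with $b\in\R^n$ and $S\in\R^{n\times n}$, span all linear maps of $\mathbb S^n$. Their span $\mathcal V$ contains $X\mapsto\sym(HXS)$ for every symmetric $H$. Let $E_{\alpha\beta}$ be the matrix units, and let $[\alpha\beta|\gamma\nu]$ denote the map $X\mapsto X_{\gamma\nu}\sym E_{\alpha\beta}$. This symbol is symmetric within each pair of indices. The choice $H=E_{\alpha\gamma}+E_{\gamma\alpha}$, $S=E_{\nu\beta}$ shows that
\[
[\alpha\beta|\gamma\nu]+[\gamma\beta|\alpha\nu]\in\mathcal V .
\]
So, modulo $\mathcal V$, exchanging an index of the first pair with one of the second changes the sign. Three exchanges give
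\[
[\alpha\beta|\gamma\nu]\equiv-[\gamma\beta|\alpha\nu]\equiv[\gamma\alpha|\beta\nu]\equiv-[\beta\alpha|\gamma\nu]=-[\alpha\beta|\gamma\nu],
\]
which proves the claim. Consequently
\[
K(t,\tau)X=\sum_b\sym\big(bb^\top XS_b(t,\tau)\big)
\]
for a finite set of vectors $b$. The matrices $S_b$ can be chosen to depend linearly on $K$, so they inherit its continuity, periodicity and support.

\emph{Step 2: antisymmetrization.} Let $T_c\ge2T_1$ be a multiple of $T_1$, and put
\[
\hat S_b(t,\tau):=\sum_{r\in\mathbb Z}e^{2(t-\tau-rT_c)}S_b(t,\tau+rT_c).
\]
This function is continuous, $T_c$-periodic in each variable separately, and bounded independently of $T_c$. Consider
\[
e^{-2(t-\tau)}\big[\hat S_b(t,\tau)-\hat S_b(\tau,t)^\top\big].
\]
For $0\le t-\tau\le T_c-T_1$ it equals $S_b(t,\tau)$. For larger $t-\tau$, where $S_b$ vanishes, its norm is at most $Ce^{-(T_c-T_1)}e^{-(t-\tau)}$. Fix $T_c$ large. By the Stone--Weierstrass theorem, $\hat S_b(t,\tau)$ is a uniform limit of finite sums of products $\phi(\tau)\psi(t)^\top$, with $\phi,\psi$ smooth, $\R^n$-valued and $T_c$-periodic. We thus obtain \eqref{kerr} for a finite sum
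\begin{equation}\label{Kdelta}
K_\delta(t,\tau)X=e^{-2(t-\tau)}\sum_l\sym\Big(b_lb_l^\top X\big[\phi_l(\tau)\psi_l(t)^\top-\psi_l(\tau)\phi_l(t)^\top\big]\Big).
\end{equation}

\emph{Step 3: one tank for each term.} Let $\kappa>0$, let $\gamma_l(t):=b_l^\top\Gamma(q_\star(t))b_l$, and let $\bar\gamma_l$ be the mean of $\gamma_l$. The phase $\theta_l(t):=\kappa\int_0^t(\gamma_l-\bar\gamma_l)\,d\tau$ is $T$-periodic. Choose
\[
A_l=-2-j\kappa\bar\gamma_l,\qquad e_l=\sqrt\kappa,\qquad
d_l=\frac{e^{j\theta_l}}{\sqrt{2\kappa}}(\phi_l+j\psi_l),\qquad
c_l=-b_l^\top\Gamma(q_\star)d_l .
\]
Then $z_l=0$ is a solution when $q=q_\star$, and the linearized tank is
\[
\dot z_l=(-2+j\dot\theta_l)z_l+j\sqrt\kappa\,b_l^\top\tilde\Gamma d_l .
\]
Its contribution to $\tilde P$ is $2\sqrt\kappa\,\sym\re(b_lz_ld_l^*)$. On inserting the variation-of-constants formula, both $\kappa$ and the phases $\theta_l$ cancel from the integral term. Since
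\[
\re\Big[j\big(\phi_l(\tau)+j\psi_l(\tau)\big)\big(\phi_l(t)-j\psi_l(t)\big)^\top\Big]=\phi_l(\tau)\psi_l(t)^\top-\psi_l(\tau)\phi_l(t)^\top ,
\]
the kernel of this contribution is the $l$th term of \eqref{Kdelta}. The variable $\lambda_0$ enters $P$ quadratically and does not contribute.

\emph{Step 4: the bias.} Along the reference the tanks produce
\[
\sum_l\re(d_ld_l^*)=\frac1{2\kappa}\sum_l(\phi_l\phi_l^\top+\psi_l\psi_l^\top).
\]
Take $\kappa$ so large that $P_\star$ minus this matrix is positive definite at all times. Add $n$ empty branches whose envelopes $d_l$ are the columns of the positive square root of the difference. The total is then $P_\star$, and the linearization is unchanged.
\end{proof}

\begin{remark}
Passivity of the circuit places no restriction on the sign, size or symmetry of $K$. A sharply tuned tank has a large gain with a small bias, and the energy is supplied by the sources.
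\end{remark}

\subsection{Stabilization}

Let $\Phi(t,\tau)$ be the transition matrix of $\mathbf A$ and $M:=\Phi(T,0)$. Let $\Pi$ be the spectral projector of $M$ for its eigenvalues of modulus at least one.

\begin{assumption}\label{a1}
The system \eqref{lin} is stabilizable and detectable, in the sense that
\begin{enumerate}
\item[(i)] $\eta^\top\Phi(0,t)\mathbf B(t)=0$ for all $t\ge0$ implies $\eta^\top\Pi=0$;
\item[(ii)] $\mathbf C(t)\Phi(t,0)\xi=0$ for all $t\ge0$ implies $\Pi\xi=0$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{p1}
Let $(x_\star,P_\star)$ satisfy \eqref{ref} and Assumption \ref{a1}. There is a circuit \eqref{circuit} of tanks and empty branches which, for all small $\eps$ and all $R\in\mathcal R$, stabilizes a motion of \eqref{plant} within $\mathcal O(\eps)$ of $x_\star$.
\end{proposition}

\begin{proof}
We need a stabilizing feedback of finite memory. We build it by alternately observing and acting, a familiar device in periodic control; compare \cite{KPT,Ins}.

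Put $T_0:=n_xT$ and $T_1:=2T_0$. By the Cayley--Hamilton theorem and the invertibility of $M$, the identities in (i) and (ii) hold for all $t$ as soon as they hold over $n_x$ consecutive periods. Consider the row vectors $\int\alpha(\tau)\mathbf C(\tau)\Phi(\tau,0)\,d\tau$, where $\alpha$ is a continuous family of linear functionals on $\mathbb S^n$ with compact support in $(0,T_0)$. They form a subspace whose annihilator lies in $\ker\Pi$, by (ii). The subspace therefore contains the rows of $\Pi$. This and the dual argument give continuous operator-valued functions $\alpha$ and $\beta$, compactly supported in $(0,T_0)$ and $(T_0,T_1)$ respectively, such that
\[
\int\alpha(\tau)\mathbf C(\tau)\Phi(\tau,0)\,d\tau=\Pi,\qquad
\int\Phi(0,t)\mathbf B(t)\beta(t)\,dt=-\Pi .
\]
The kernel $K(t,\tau):=\sum_{r\in\mathbb Z}\beta(t-rT_1)\alpha(\tau-rT_1)$ satisfies the hypotheses of Lemma \ref{l2}.

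Close the loop around \eqref{lin} with $\tilde P(t)=\int_0^tK(t,\tau)\tilde\Gamma(\tau)\,d\tau+D(t)$. If $D=0$, the input vanishes on the first half of the interval $[rT_1,(r+1)T_1]$ and equals $\beta(t-rT_1)\Pi\tilde x(rT_1)$ on the second half. Hence
\[
\tilde x((r+1)T_1)=M^{2n_x}(I-\Pi)\,\tilde x(rT_1),
\]
and this matrix has spectral radius less than one. The feedback carries no memory from one interval to the next. For a given $\tilde x(rT_1)$, a nonzero $D$ changes $\tilde x$ on the interval by at most $C$ times the integral of $|D|$ over it. It follows that, on every interval $[0,t_1]$,
\begin{equation}\label{gain}
\|\tilde x\|_1\le C\big(|\tilde x(0)|+\|D\|_1\big).
\end{equation}

Now take the circuit of Lemma \ref{l2}. By \eqref{response} and \eqref{kerr}, the linearization of \eqref{avg} is the loop just described, with
\[
\|D\|_1\le\delta\sup_t|\mathbf C(t)|\,\|\tilde x\|_1+C_\delta|z(0)| .
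\]
The constant in \eqref{gain} does not depend on $\delta$. For small $\delta$ we conclude that $\tilde x$ is integrable on $[0,\infty)$. So is $z$, which is driven by $\tilde x$ through a stable system, and so is $\lambda_0$, by \eqref{dc}. By Floquet's theorem, a periodic linear system whose solutions are all integrable is exponentially stable. Lemma \ref{l1} completes the proof.
\end{proof}

\subsection{Comparison with arbitrary controllers}

We can now state the main result.

\begin{proposition}\label{p2}
Consider the system \eqref{plant}. Suppose that the periodic motion $x_\star$ is stabilized by a sensorless controller \eqref{sensorless}, for some value of the resistance, or more generally by an ideal controller \eqref{ideal}. Then, for every $\delta>0$, the Passive Sensorless Control Problem is solved by a circuit \eqref{circuit} of tanks and empty branches.

If the differential of $\Gamma$ is injective along $q_\star$, the conclusion also holds when the controller \eqref{ideal} reads the full state $x$ in place of $\Gamma(q)$.
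\end{proposition}

\begin{proof}
Replace the output $P$ of the ideal controller by $P+\rho I$. By the implicit function theorem, for small $\rho>0$ the loop still has an exponentially stable periodic solution, whose mechanical part is within $\delta/2$ of $x_\star$. This solution satisfies \eqref{ref}. By Proposition \ref{p1}, it suffices to check Assumption \ref{a1} along it.

Suppose $\mathbf C(t)\Phi(t,0)\xi\equiv0$. Then $\tilde x=\Phi(t,0)\xi$, $\tilde\chi=0$ solves the linearized loop. Thus $M^r\xi\to0$, which forces $\Pi\xi=0$. In the full-state case injectivity gives $\tilde q\equiv0$, hence $\tilde v\equiv0$ and $\xi=0$. This proves (ii).

The row vectors $\eta^\top$ satisfying the identity in (i) form a subspace. By periodicity it is invariant under right multiplication by $M^{-1}$, and hence by $\Pi$, which is a polynomial in $M^{-1}$. So $\eta^\top\Pi\Phi(0,t)\tilde x(t)$ is constant along every solution of the linearized loop, that is,
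\[
\eta^\top\Pi\,\tilde x(0)=\eta^\top\Pi M^{-r}\tilde x(rT),\qquad r=1,2,\dots
\]
The matrices $\Pi M^{-r}$ grow at most polynomially, while $\tilde x(rT)$ decays exponentially. Since $\tilde x(0)$ is arbitrary, $\eta^\top\Pi=0$.
\end{proof}

\begin{remark}
The circuit \eqref{circuit} is itself a sensorless controller. For a fixed $R$, the sets of motions stabilized by passive circuits, by sensorless controllers and by ideal controllers thus have the same closure in the uniform norm. The proof also shows that Assumption \ref{a1} is necessary for any ideal controller to stabilize $x_\star$ with the input $P_\star$.
\end{remark}

\section{Circuit Design for Nonlinear Feedback Laws}\label{s5}

The previous results are local. To obtain large domains of attraction we make the circuit reproduce a nonlinear function of position and velocity.

Call $h:\R\to(0,\infty)$ \emph{admissible} if it is smooth and has a bounded derivative. Define the $C^1$ function
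\begin{equation}\label{borel}
(\mathcal Bh)(v):=\int_0^\infty e^{-\theta}h(v\theta)\,d\theta .
\end{equation}
We consider state feedbacks given by a finite sum
\begin{equation}\label{law}
P(x)=\sum_rb_rb_r^\top\,\sigma_r(\gamma_r)\,(\mathcal Bh_r)(\dot\gamma_r),\qquad
\gamma_r:=b_r^\top\Gamma(q)b_r,\quad \dot\gamma_r=\nabla\gamma_r(q)^\top v ,
\end{equation}
where $b_r\ne0$, the functions $\sigma_r:(0,\infty)\to(0,\infty)$ are smooth, and the $h_r$ are admissible.

\begin{remark}
For an Euler--Lagrange system, \eqref{law} performs energy shaping and damping injection in the sense of \cite{OSMM}. Take $h_r$ increasing with $h_r(0)=1$. Then the law adds $\frac12\sum_r\int^{\gamma_r(q)}\sigma_r$ to the potential energy, and dissipates the power $\frac12\sum_r\sigma_r(\gamma_r)\dot\gamma_r[(\mathcal Bh_r)(\dot\gamma_r)-1]\ge0$.
\end{remark}

Each term of \eqref{law} is realized by a family of branches with a common vector $b$, with $d_l=0$ and with constant $c_l$. Writing $\gamma:=b^\top\Gamma(q)b$, such a family obeys in \eqref{avg} the equations
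\begin{equation}\label{family}
\dot z_l=(A_l+j\gamma\,e_le_l^*)z_l+je_lc_l,\qquad p:=\sum_l|e_l^*z_l|^2 ,
\end{equation}
and contributes $bb^\top p$ to $P$. Given a constant $\gamma_\star$, let $z_\star$ be the equilibrium of \eqref{family} for $\gamma\equiv\gamma_\star$, and put
\[
N(\gamma):=\|\gamma-\gamma_\star\|_1+\|\dot\gamma\|_1+\|\ddot\gamma\|_1+|\gamma(0)-\gamma_\star|+|\dot\gamma(0)| .
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{l3}
Let $\sigma\ge0$ be smooth and compactly supported, with $\sigma(\gamma_\star)>0$. Let $h$ be admissible and $V,\delta>0$. There is a finite family \eqref{family} such that $p=\sigma(\gamma_\star)h(0)$ at $z_\star$ and such that, for every $t_1$ and every $C^2$ signal $\gamma$ on $[0,t_1]$ with $|\dot\gamma|\le V$,
\begin{equation}\label{emul}
\big\|p-\sigma(\gamma)(\mathcal Bh)(\dot\gamma)\big\|_1\le\delta N(\gamma)+\iota .
\end{equation}
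Here one may take $\iota=\delta$ if $z(0)=0$, and $\iota=C_\delta\big(|z(0)-z_\star|+|\gamma(0)-\gamma_\star|\big)$ if $|z(0)-z_\star|\le1$.
\end{lemma}

\begin{proposition}\label{p3}
Let $x_\star=\col(q_\star,0)$ be an exponentially stable equilibrium of $\dot x=F(x,P(x))$, with $P$ as in \eqref{law}. Let $\varphi_t$ be the flow of this system, $\mathcal K$ a compact subset of the domain of attraction, and $\Lambda,\delta>0$. There is a circuit \eqref{circuit} with sinusoidal sources such that, for all small $\eps$ and all $R\in\mathcal R$:
\begin{enumerate}
\item[(i)] the loop has an exponentially stable periodic solution on which $x-x_\star=\mathcal O(\eps)$;
\item[(ii)] every solution with $x(0)\in\mathcal K$, $|\lambda(0)|\le\Lambda$ and $w(0)=0$ converges to it exponentially, and satisfies $|x(t)-\varphi_t(x(0))|\le\delta$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
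Enlarge $\mathcal K$ so that $x_\star$ is an interior point. Reduce $\delta$ so that the closed $\delta$-neighborhood $\mathcal K_1$ of the forward orbit of $\mathcal K$ is a compact subset of the domain of attraction. There is $\mu>0$ such that, on $\mathcal K_1$,
\[
|\varphi_t(x)-x_\star|\le Ce^{-\mu t}|x-x_\star|,\qquad |\partial_x\varphi_t(x)|\le Ce^{-\mu t}.
\]
Cut off each $\sigma_r$ outside $\gamma_r(\mathcal K_1)$, and let $V$ bound all $|\dot\gamma_r|$ on $\mathcal K_1$. Apply Lemma \ref{l3}, with a tolerance $\delta_1$, to each term of \eqref{law}, assigning distinct carriers to all branches. Below, $C$ does not depend on $\delta_1$, $R_0$ or $R$.

The first equation of \eqref{avg} becomes $\dot x=F(x,P(x)+D)$, where
\[
D:=\lambda_0\lambda_0^\top+\sum_rb_rb_r^\top\big[p_r-\sigma_r(\gamma_r)(\mathcal Bh_r)(\dot\gamma_r)\big].
\]
Consider an interval $[0,t_1]$ on which $x\in\mathcal K_1$. Differentiating $\varphi_{t-\tau}(x(\tau))$ with respect to $\tau$ gives
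\begin{equation}\label{alek}
|x(t)-\varphi_t(x(0))|\le C\int_0^te^{-\mu(t-\tau)}|D(\tau)|\,d\tau .
\end{equation}
Since $|\ddot\gamma_r|\le C(|x-x_\star|+|D|)$, it follows that
\begin{equation}\label{xl1}
\|x-x_\star\|_1+\sum_rN(\gamma_r)\le C\big(|x(0)-x_\star|+\|D\|_1\big).
\end{equation}
Moreover, \eqref{dc} gives $\|\lambda_0\lambda_0^\top\|_1\le C|\lambda_0(0)|^2/R_0$. Combine these bounds with \eqref{emul}. For small $\delta_1$ the term $C\delta_1\|D\|_1$ can be absorbed, leaving
\begin{equation}\label{Dl1}
\|D\|_1\le C\Big(\delta_1|x(0)-x_\star|+\sum_r\iota_r+\frac{|\lambda_0(0)|^2}{R_0}\Big).
\end{equation}

For the initial conditions in (ii) we have $\iota_r=\delta_1$ and $\lambda_0(0)=\lambda(0)$. Fix $\delta_1$ so small and $R_0$ so large that the right side of \eqref{alek} is at most $\delta/2$. Then $x$ never leaves $\mathcal K_1$. The variables $z$ and $\lambda_0$ are bounded, so the solution exists for all $t\ge0$. Since $D$ is integrable, \eqref{alek} gives $x\to x_\star$, and \eqref{dc} gives $\lambda_0\to0$. Finally, $\tilde z_l:=z_l-z_{l\star}$ obeys
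\begin{equation}\label{ztilde}
\dot{\tilde z}_l=(A_l+j\gamma e_le_l^*)\tilde z_l+j(\gamma-\gamma_\star)e_le_l^*z_{l\star} .
\end{equation}
The homogeneous part is uniformly contracting, because $A_l+A_l^*\prec0$. Hence $z\to z_\star$, and all these solutions of \eqref{avg} tend to the equilibrium $y_\star=(x_\star,z_\star,0)$.

Now let $y(0)$ be close to $y_\star$. The second expression for $\iota$ turns \eqref{Dl1} into $\|D\|_1\le C'|y(0)-y_\star|$, where $C'$ depends on the circuit. So $x$ again stays in $\mathcal K_1$, and \eqref{dc}, \eqref{xl1} and \eqref{ztilde} yield
\[
\|y-y_\star\|_1\le C''|y(0)-y_\star| .
\]
Divide by the initial deviation and let it tend to zero, on each bounded time interval. We find that every solution of the linearization is integrable on $[0,\infty)$. Thus $y_\star$ is exponentially stable, and Lemma \ref{l1} gives (i) and (ii).
\end{proof}

\section{Application to the Levitated Ball}\label{s6}

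For \eqref{ball} the system \eqref{lin} is a double integrator with position output, so Assumption \ref{a1} holds. Proposition \ref{p1} therefore gives local practical tracking of every smooth periodic reference with $q_\star<c$ and $\ddot q_\star>-g$.

For regulation we can say much more. Allow for a floor at a height $q_0\in[-\infty,c)$, and define
\[
\mathcal D:=\Big\{(q,v):\ q>q_0,\quad q+\frac{\max(v,0)^2}{2g}<c\Big\}.
\]
The magnet can only attract, so $\ddot q\ge-g$. If the ball starts between the floor and the magnet but outside $\mathcal D$, no voltage can keep it from hitting the magnet. Hence no controller, with any sensors, has a collision-free domain larger than $\mathcal D$.

\begin{proposition}\label{p4}
Consider the ball \eqref{ball}. Let $q_\star\in(q_0,c)$, let $\mathcal K\subset\mathcal D$ be compact, and let $\Lambda>0$. There is a passive LTI one-port \eqref{circuit} with sinusoidal sources such that the following holds for all small $\eps$ and all $R\in\mathcal R$. Every solution with $(q(0),v(0))\in\mathcal K$, $|\lambda(0)|\le\Lambda$ and the circuit initially at rest satisfies $q_0<q(t)<c$ for all $t\ge0$. It converges exponentially to an exponentially stable periodic solution on which $q-q_\star=\mathcal O(\eps)$.
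\end{proposition}

\begin{proof}
Let $\ell:=c-q=k\Gamma(q)$ be the gap and $\ell_\star:=c-q_\star$. Take $h(v):=v+\sqrt{1+v^2}$ and $\beta:=\mathcal Bh$. The function $\beta$ is positive and strictly increasing, with
\[
\beta(0)=\beta'(0)=1,\qquad\beta(-\infty)=0,\qquad\beta(+\infty)=\infty .
\]
For $v_0>0$, the law $P=2kmg\,(\ell/\ell_\star)\,\beta(\dot\ell/v_0)$ is of the form \eqref{law}. It gives
\begin{equation}\label{gap}
\ddot\ell=g\Big[1-\frac{\ell}{\ell_\star}\,\beta\Big(\frac{\dot\ell}{v_0}\Big)\Big].
\end{equation}
The linearization at $\ell_\star$ has the Hurwitz polynomial $s^2+(g/v_0)s+g/\ell_\star$. Moreover,
\[
\frac{d}{dt}\Big[\frac{\dot\ell^2}{2}+\frac{g(\ell-\ell_\star)^2}{2\ell_\star}\Big]
=-\frac{g\ell}{\ell_\star}\,\dot\ell\,\big[\beta(\dot\ell/v_0)-1\big],
\]
which is negative when $\ell>0$ and $\dot\ell\ne0$. By LaSalle's principle and Proposition \ref{p3}, it suffices to find $v_0$ for which the solutions of \eqref{gap} from $\mathcal K$ keep $\ell$ in a compact subinterval of $(0,c-q_0)$.

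Choose $0<\ell_-<\ell_\star<\ell_+<c-q_0$ such that, on $\mathcal K$,
\[
\ell-\frac{\min(\dot\ell,0)^2}{2g}>\ell_-,\qquad \ell<\ell_+ .
\]
Let $\mathcal I\subset(0,c-q_0)$ be a compact interval containing $[\ell_-,\ell_+]$ in its interior. Given $\eta\in(0,1)$, there is $L>0$, independent of $v_0$, such that for $\ell\in\mathcal I$
\[
\dot\ell\le-Lv_0\ \Rightarrow\ \ddot\ell\ge(1-\eta)g,\qquad\qquad
\dot\ell\ge Lv_0\ \Rightarrow\ \ddot\ell\le-g/\eta .
\]
So the strip $|\dot\ell|\le Lv_0$ cannot be left while $\ell\in\mathcal I$. A rising ball reaches it after travelling at most $\dot\ell(0)^2/(2(1-\eta)g)$, and a falling ball after at most $\eta\dot\ell(0)^2/(2g)$. Fix $\eta$ so small that every solution from $\mathcal K$ keeps $\ell\in(\ell_-,\ell_+)$ up to and including the time at which it enters the strip.

From then on we use two further consequences of \eqref{gap}. If $0<\ell\le\ell_-$ and $\dot\ell\le0$, then $\ddot\ell\ge g(1-\ell_-/\ell_\star)>0$. If $\ell\ge\ell_+$ and $\dot\ell\ge0$, then $\ddot\ell\le-g(\ell_+/\ell_\star-1)<0$. Each excursion from $[\ell_-,\ell_+]$ therefore has only one outward phase, and its depth is at most $CL^2v_0^2$. For small $v_0$ the gap remains in the interior of $\mathcal I$.
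\end{proof}

\section{Concluding Remarks}\label{s7}

For unsaturated reluctance systems, a passive linear circuit with injected signals locally stabilizes, to any accuracy, every periodic motion that a smooth finite-dimensional periodic sensorless controller can stabilize. For the levitated ball it also covers every compact subset of the recoverable states. We close with the limits of these results.

\begin{itemize}
\item The voltages and the quality factors of the branches are of order $1/\eps$. We have not bounded the number of branches or the admissible component tolerances, and we report no simulations or experiments.
\item Eddy currents and parasitic capacitances limit the carrier frequency of a real device. Like saturation and permanent magnets, they lie outside the model \eqref{plant}.
\item Proposition \ref{p2} does not compare the domain of attraction of the circuit with that of the original controller. Proposition \ref{p3} does so for the laws \eqref{law}. We do not know whether this is possible for every controller.
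\end{itemize}

\section*{Appendix: Proof of Lemma \ref{l3}}

We use a comb of fast resonators, each tuned to a different value of $\gamma$. Their weights produce the factor $\sigma(\gamma)$. The frequency dependence of their losses produces the factor $(\mathcal Bh)(\dot\gamma)$.

\medskip
\noindent\emph{Step 1: one resonator.} Let $\mathbf e$ be the first unit vector and
\[
A=\begin{bmatrix}-\varrho_0&-\kappa^\top\\ \kappa&\operatorname{diag}(-\mu+j\nu_r)\end{bmatrix},
\]
where the vector $\kappa$ and the numbers $\nu_r$ are real, and $0<\mu\le\varrho_0$. Then $A+A^*\preceq-2\mu I$, and $\mathbf e^*(sI-A)^{-1}\mathbf e=1/Y(s)$ with
\begin{equation}\label{loss}
Y(s):=s+\varrho_0+\sum_r\frac{\kappa_r^2}{s+\mu-j\nu_r},\qquad
\varrho(\nu):=\re Y(j\nu)=\varrho_0+\sum_r\frac{\kappa_r^2\mu}{\mu^2+(\nu-\nu_r)^2}.
\end{equation}
Given $X\in\R$ and a measurable $W:(-\infty,0]\to[-V,V]$, put $X_\tau:=X+\int_0^\tau W$. Let $\zeta$ be the unique bounded solution on $(-\infty,0]$ of
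\begin{equation}\label{res}
\zeta'=(A+jX_\tau\mathbf e\mathbf e^*)\zeta+\mathbf e ,
\end{equation}
whose transition matrix from $\tau'$ to $\tau\ge\tau'$ has norm at most $e^{-\mu(\tau-\tau')}$. Define $Q(X,W):=|\mathbf e^*\zeta(0)|^2$ and $\langle X\rangle:=\sqrt{1+X^2}$.

The function $\zeta-\mathbf e/(1-jX_\tau)$ solves \eqref{res} with the forcing $\mathbf e$ replaced by
\[
\frac{A\mathbf e+\mathbf e}{1-jX_\tau}-\frac{jW(\tau)\,\mathbf e}{(1-jX_\tau)^2}.
\]
Since $\langle X_\tau\rangle^{-1}\le C(1+|\tau|)\langle X\rangle^{-1}$, we get
\begin{equation}\label{decay}
|\zeta(\tau)|\le C(1+|\tau|)\langle X\rangle^{-1}.
\end{equation}
The difference of the solutions for two functions $W_1,W_2$ is driven by a term of norm at most $|\zeta_2(\tau)|\int_\tau^0|W_1-W_2|$. Together with \eqref{decay} this gives
\begin{equation}\label{Qest}
Q(X,W)\le\frac{C}{\langle X\rangle^2},\qquad
|Q(X,W_1)-Q(X,W_2)|\le\frac{C}{\langle X\rangle^2}\int_{-\infty}^0e^{\mu\tau/2}|W_1-W_2|\,d\tau .
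\end{equation}

\medskip
\noindent\emph{Step 2: the velocity law.} For constant $W\equiv v$, put $\Psi(v):=\int_\R Q(X,v)\,dX$. We compute $\Psi$ by a Fourier transform, as is done for a linearly swept energy level in \cite{DO}.

Let $v\neq0$, and let $a(\tau)$ be the first component of the bounded solution of \eqref{res} on $\R$ with $X_\tau=v\tau$. Then $|a(\tau)|^2=Q(v\tau,v)$, so $a\in L^2$. Its Fourier transform $\hat a$ satisfies, in the sense of distributions,
\[
Y(j\nu)\,\hat a+v\,\hat a'=2\pi\delta_0 ,
\]
where $\delta_0$ is the Dirac mass. Put $\Theta(\nu):=2\int_0^\nu\varrho$. The squared modulus of a homogeneous solution is proportional to $e^{-\Theta(\nu)/v}$, which is not integrable on the half-line $\nu v<0$. So $\hat a$ vanishes there. It jumps by $2\pi/v$ at the origin, and therefore
\[
|\hat a(\nu)|^2=(2\pi/v)^2e^{-\Theta(\nu)/v}\qquad\text{for }\nu v>0 .
\]
Plancherel's identity and the substitution $\theta=\Theta(\nu)/v$ give
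\begin{equation}\label{sweep}
\Psi(v)=\frac{2\pi}{|v|}\int_{\nu v>0}e^{-\Theta(\nu)/v}\,d\nu=(\mathcal Bh_\varrho)(v),
\qquad\text{where }h_\varrho(\Theta(\nu)):=\frac{\pi}{\varrho(\nu)} .
\end{equation}
By continuity, $\Psi=\mathcal Bh_\varrho$ at $v=0$ as well.

We claim that $A$ can be chosen so that $\Psi$ is arbitrarily close to $\mathcal Bh$ in $C^1[-V,V]$. First, use a cutoff at scale $L$ to interpolate between $h$ on $[-L,L]$ and the constant $h_\infty:=\max_{[-2L,2L]}h$ outside $[-2L,2L]$. The derivative stays bounded uniformly in $L\ge1$, so the change of $\mathcal Bh$ in $C^1[-V,V]$ tends to zero as $L\to\infty$. We may thus assume that $h\le h_\infty$, with equality outside a compact set.

Solve $\Theta'=2\pi/h(\Theta)$, $\Theta(0)=0$, and put $\varrho:=\Theta'/2$ and $\varrho_0:=\pi/h_\infty$. Then $h_\varrho=h$, and $\varrho-\varrho_0$ is smooth, nonnegative and compactly supported. Convolve $\varrho-\varrho_0$ with the Poisson kernel of small width $\mu$, and replace the convolution by a Riemann sum. This gives functions of the form \eqref{loss} that converge to $\varrho$ uniformly, together with their first derivatives. The corresponding functions $h_\varrho$ and their derivatives, given by $h_\varrho'\circ\Theta=-\pi\varrho'/(2\varrho^3)$, are uniformly bounded. They converge locally uniformly to $h$ and $h'$. The claim follows from \eqref{borel}.

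\medskip
\noindent\emph{Step 3: the comb.} For $0<\vartheta\le\eta$ and $\xi\in\R$, consider
\begin{equation}\label{comb}
\eta\dot\zeta_\xi=\Big(A+j\frac{\gamma(t)-\xi}{\eta}\mathbf e\mathbf e^*\Big)\zeta_\xi+\mathbf e,\qquad
p=\sum_{\xi\in\vartheta\mathbb Z}\varpi_\xi|\mathbf e^*\zeta_\xi|^2,\qquad
\varpi_\xi:=\frac{\vartheta}{\eta}\sigma(\xi).
\end{equation}
Only finitely many weights are nonzero. The corresponding resonators form a family \eqref{family}, with
\[
z_l=\eta\sqrt{\varpi_\xi}\,\zeta_\xi,\qquad
A_l=\frac A\eta-\frac{j\xi}{\eta^2}\mathbf e\mathbf e^*,\qquad
e_l=\frac{\mathbf e}{\eta},\qquad c_l=-j\eta\sqrt{\varpi_\xi}.
\]

Extend $\gamma$ to $t<0$ by the constant $\gamma(0)$. Let $\zeta^\circ_\xi$ be the solution of \eqref{comb} that is bounded on $(-\infty,t_1]$. With $W_t(\tau):=\dot\gamma(t+\eta\tau)$ we have
\[
|\mathbf e^*\zeta_\xi^\circ(t)|^2=Q\big((\gamma(t)-\xi)/\eta,\,W_t\big).
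\]
We compare in turn the signals
\[
\begin{aligned}
p_0&:=\sigma(\gamma)(\mathcal Bh)(\dot\gamma),\\
p_1&:=\int\sigma(\gamma-\eta X)\,Q(X,\dot\gamma(t))\,dX,\\
p_2&:=\int\sigma(\gamma-\eta X)\,Q(X,W_t)\,dX=\frac1\eta\int\sigma(\xi)|\mathbf e^*\zeta^\circ_\xi|^2\,d\xi,\\
p_3&:=\sum_{\xi\in\vartheta\mathbb Z}\varpi_\xi|\mathbf e^*\zeta_\xi^\circ|^2 .
\end{aligned}
\]
Let $p_{r\star}$ be the value of $p_r$ for $\gamma\equiv\gamma_\star$, and $\tilde p_r:=p_r-p_{r\star}$. The parameters are chosen in the order $A$, $\eta$, $\vartheta$.

(a) The difference
\[
p_1-p_0=\sigma(\gamma)(\Psi-\mathcal Bh)(\dot\gamma)+\int\big[\sigma(\gamma-\eta X)-\sigma(\gamma)\big]Q(X,\dot\gamma)\,dX
\]
is a function of $(\gamma,\dot\gamma)\in\R\times[-V,V]$. By Step 2, the supremum and the Lipschitz constant of the first term can be made arbitrarily small by the choice of $A$. By \eqref{Qest}, those of the second term are at most $C\int\min(\eta|X|,1)\langle X\rangle^{-2}dX$, which tends to zero with $\eta$. So $\|\tilde p_1-\tilde p_0\|_1$ is bounded by an arbitrarily small multiple of $N(\gamma)$, and $p_{1\star}$ is arbitrarily close to $p_{0\star}$.

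(b) The extended signal $\dot\gamma$ has total variation $|\dot\gamma(0)|+\|\ddot\gamma\|_1$. Hence $\|\dot\gamma(\cdot+\eta\tau)-\dot\gamma\|_1\le\eta|\tau|N(\gamma)$ for $\tau\le0$. Since $p_{2\star}=p_{1\star}$, \eqref{Qest} gives
\[
\|\tilde p_2-\tilde p_1\|_1\le C\eta N(\gamma).
\]

(c) Fix $\eta$, and let $\zeta_{\xi\star}$ be the equilibrium of \eqref{comb} for $\gamma\equiv\gamma_\star$. The functions $\zeta^\circ_\xi$, $\zeta_{\xi\star}$ and their $\xi$-derivatives are bounded by a constant $C_\eta$. The difference $\Delta_\xi:=\zeta_\xi^\circ-\zeta_{\xi\star}$ satisfies
\[
\eta\dot\Delta_\xi=\Big(A+j\frac{\gamma-\xi}{\eta}\mathbf e\mathbf e^*\Big)\Delta_\xi+j\frac{\gamma-\gamma_\star}{\eta}\mathbf e\mathbf e^*\zeta_{\xi\star}.
\]
From this equation and its $\xi$-derivative,
\[
|\Delta_\xi(t)|+|\partial_\xi\Delta_\xi(t)|\le C_\eta\int_{-\infty}^te^{-\mu(t-\tau)/(2\eta)}|\gamma(\tau)-\gamma_\star|\,d\tau .
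\]
The same bound, with another constant, holds for $|\mathbf e^*\zeta^\circ_\xi|^2-|\mathbf e^*\zeta_{\xi\star}|^2$ and for its $\xi$-derivative. Now $\tilde p_3$ is a Riemann sum of mesh $\vartheta$ for $\tilde p_2$, so
\[
\|\tilde p_3-\tilde p_2\|_1\le C_\eta\vartheta N(\gamma),\qquad |p_{3\star}-p_{2\star}|\le C_\eta\vartheta .
\]

By (a)--(c), the ratio $\rho:=p_{0\star}/p_{3\star}$ can be made arbitrarily close to one; recall that $p_{0\star}=\sigma(\gamma_\star)h(0)>0$. Multiply all weights of the circuit by $\rho$. Its output at equilibrium is then exactly $p_{0\star}$, and
\[
\rho p_3-p_0=\rho(\tilde p_3-\tilde p_0)+(\rho-1)\tilde p_0 .
\]
We have $\|\tilde p_0\|_1\le CN(\gamma)$, with $C$ depending only on $\sigma$, $h$ and $V$. The parameters can therefore be chosen so that $\|\rho p_3-p_0\|_1\le\delta N(\gamma)$.

\medskip
\noindent\emph{Step 4: the initial condition.} It remains to bound $\|p-\rho p_3\|_1$ by $\iota$. We have
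\[
|\zeta_\xi(t)-\zeta^\circ_\xi(t)|\le e^{-\mu t/\eta}\,|\zeta_\xi(0)-\zeta_\xi^\circ(0)| .
\]
By \eqref{decay} and $\vartheta\le\eta$, the sum $\sum_\xi\varpi_\xi|\zeta_\xi^\circ(t)|^2$ is bounded independently of $\eta$, $\vartheta$, $\gamma$ and $t$.

If $z(0)=0$, the Cauchy--Schwarz inequality gives $|p-\rho p_3|\le Ce^{-\mu t/\eta}$. The integral of this bound is $C\eta/\mu$, which is at most $\delta$ if $\eta$ was chosen small enough.

If $|z(0)-z_\star|\le1$, note that $\zeta_\xi^\circ(0)$ is the equilibrium for the constant signal $\gamma(0)$, and so lies within $C_\eta|\gamma(0)-\gamma_\star|$ of $\zeta_{\xi\star}$. The finitely many differences $\zeta_\xi(0)-\zeta^\circ_\xi(0)$ are then uniformly bounded, and are also at most $C_\delta(|z(0)-z_\star|+|\gamma(0)-\gamma_\star|)$. This gives the second expression for $\iota$ and completes the proof. \qed

\begin{thebibliography}{99}\small

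\bibitem{VB} D. Vischer and H. Bleuler, Self-sensing active magnetic levitation, \emph{IEEE Trans. Magnetics}, vol. 29, pp. 1276--1281, 1993.

\bibitem{BPOV} A. Bobtsov, A. Pyrkin, R. Ortega and A. Vedyakov, State observers for sensorless control of magnetic levitation systems, arXiv:1711.02733, 2017.

\bibitem{ZMBO} O. Zarina, N. Martyukhova, A. Bobtsov and R. Ortega, An algebraic state observer for a self-sensing active magnetic bearing system, arXiv:2606.10157, 2026.

\bibitem{CJMMR} P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, Adding virtual measurements by signal injection, \emph{American Control Conference}, 2016.

\bibitem{YOSZ} B. Yi, R. Ortega, H. Siguerdidjane and W. Zhang, An adaptive observer for sensorless control of the levitated ball using signal injection, arXiv:1804.02697, 2018.

\bibitem{YOSMZ} B. Yi, R. Ortega, H. Siguerdidjane, J. E. Machado and W. Zhang, On generation of virtual outputs via signal injection: Application to observer design for electromechanical systems, arXiv:1807.10178, 2018.

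\bibitem{Hag} S. Hagihara, \emph{Magnetic Suspension Devices Using Tuned LCR Circuits}, doctoral thesis, Kyoto University, 1978.

\bibitem{KR} B. Z. Kaplan and D. Regev, Dynamic stabilization of tuned-circuit levitators, \emph{IEEE Trans. Magnetics}, vol. 12, 1976.

\bibitem{JH} J. Jin and T. Higuchi, Dynamics and stability of magnetic suspension systems using tuned LC circuit, \emph{JSME Int. Journal, Series C}, vol. 37, pp. 494--498, 1994.

\bibitem{Cor} T. Corbitt et al., An all-optical trap for a gram-scale mirror, \emph{Phys. Rev. Lett.}, vol. 98, 150802, 2007.

\bibitem{Sla} H. J. Slatyer et al., Synthesis of optical spring potentials in optomechanical systems, arXiv:1605.08120, 2016.

\bibitem{Bru} O. Brune, Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency, \emph{J. Math. and Physics}, vol. 10, pp. 191--236, 1931.

\bibitem{SVM} J. A. Sanders, F. Verhulst and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.

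\bibitem{KPT} P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, \emph{IEEE Trans. Automatic Control}, vol. 30, pp. 1088--1096, 1985.

\bibitem{Ins} T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, \emph{IEEE Trans. Control Systems Technology}, vol. 14, pp. 974--977, 2006.

\bibitem{OSMM} R. Ortega, A. J. van der Schaft, I. Mareels and B. Maschke, Putting energy back in control, \emph{IEEE Control Systems Magazine}, vol. 21, no. 2, pp. 18--33, 2001.

\bibitem{DO} Yu. N. Demkov and V. I. Osherov, Stationary and nonstationary problems in quantum mechanics that can be solved by means of contour integration, \emph{Soviet Physics JETP}, vol. 26, p. 916, 1968.

\end{thebibliography}
\end{document}
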